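\documentclass[journal,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\rd}{\mathrm{d}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Proof of Global Asymptotic Tracking under Barrier Integral Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of Verginis' tracking theorem for Barrier Integral Control (BRIC). The theorem concerns high-order MIMO systems with unknown, locally Lipschitz dynamics that satisfy a square-integrability condition along the reference. It asserts funnel confinement, boundedness of all signals, and asymptotic tracking from every initial condition. The proof rests on one energy estimate, which bounds the square of the adaptive gain by a multiple of the gain itself. It also covers non-symmetric input matrices, which the theorem allows but the original computation misses, and it identifies the limit of the control input. Like the original proof, it requires an input matrix that is positive definite uniformly in time on compact sets, internal dynamics that stay bounded with the state, and a funnel that is bounded for large times. Counterexamples show that none of these conditions can be dropped, and that the originally stated funnel width must be multiplied by $\sqrt{\kappa}$, where $\kappa$ is a design constant.
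\end{abstract}

\section{Introduction} \label{sec:intro}

A feedback law for a poorly known nonlinear plant should ideally both shape the transient of the tracking error and remove the error in the limit. Funnel control \cite{irs} and Prescribed Performance Control \cite{br} achieve the first goal with very little model information. The second has been obtained by closing the funnel as $t\to\infty$ \cite{lt}, by adding an internal model when the plant is linear \cite{bht}, or by discontinuous feedback \cite{vd}.

Barrier Integral Control (BRIC), due to Verginis \cite{cdc,bric}, achieves both with smooth feedback and a funnel that stays open, for references satisfying a square-integrability condition. The proof of its main theorem \cite[Theorem 1]{bric} builds a Lyapunov function for the error filter from M-matrix theory. It then balances seven auxiliary weights in a chain of completed squares, in order to construct a target value for the adaptive gain. We know of no other proof of that theorem. The recent work \cite{gvkb} admits more general references, but it studies a different controller, for SISO plants and sufficiently large gains, and again uses the M-matrix construction.

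This paper proves the BRIC theorem with one energy estimate. It needs no Lyapunov function for the filter, no auxiliary weights, and no target gain. Two known ideas are involved. The first is the high-gain argument of Willems and Byrnes \cite{wb}: when the gain is the integral of a squared error, the dissipated energy is quadratic in the gain, while the perturbations are only linear in it. The second is to add a cross term that makes the gradient of the energy, in the actuated directions, proportional to the feedback. The quadratic Lyapunov functions of Zhao and Guo \cite{zg,zhao} for fixed-gain PID control have this property. Our contribution is to carry this device over to a barrier function and a gain that is not known to be bounded, by showing that the variation of the gain is one more perturbation of the Willems--Byrnes type.

The cross term also closes a gap, since the cancellation used in \cite{bric} requires the limiting input matrix to be symmetric. We keep the controller of \cite{bric} and allow arbitrary positive gains and initial states. The printed statement of the theorem does need repair: its proof uses three hypotheses in a stronger form than they are written, and its funnel bound omits a factor $\sqrt\kappa$. We prove the repaired statement and list the differences in Remark \ref{rem:statement}.

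Sec. \ref{sec:PF} describes the plant and the assumptions. Sec. \ref{sec:main} recalls the algorithm and proves the theorem. Sec. \ref{sec:sat} applies the same estimate to the input-constrained algorithm with large saturation levels. Sec. \ref{sec:ex} shows that each repair is needed, and Sec. \ref{sec:concl} gives closing comments.

\section{Problem Formulation} \label{sec:PF}

The plant is
\begin{subequations} \label{eq:plant}
\begin{align}
\dot x_i &= x_{i+1}, \quad i\in\{1,\dots,k-1\},\\
\dot x_k &= F(x,z,t)+G(x,z,t)u,\\
\dot z &= F_z(x,z,t), \label{eq:z}
\end{align}
\end{subequations}
with $k\ge2$, measured state $x=(x_1,\dots,x_k)\in\mathbb R^{kn}$, unmeasured state $z\in\mathbb R^{n_z}$, and input $u\in\mathbb R^n$. The maps $F$, $G$, $F_z$ are unknown. The reference $x_\rd$ is of class $C^k$, and $\bar x_\rd\coloneqq(x_\rd,\dots,x_\rd^{(k-1)})$ is bounded. The tracking error is $e=(e_1,\dots,e_k)\coloneqq x-\bar x_\rd$, and $e_{i_j}$ denotes the $j$th component of $e_i$.

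\begin{assumption} \label{ass:reg}
The maps $F$, $G$, $F_z$ are continuous, and locally Lipschitz in $(x,z)$ uniformly in $t$. For fixed $(x,z)$, $F$ and $G$ are bounded in $t$.
\end{assumption}

\begin{assumption} \label{ass:pd}
For each compact set of pairs $(x,z)$ there is $g>0$ such that $G+G^\top\succeq 2gI$ on that set for all $t\ge0$.
\end{assumption}

\begin{assumption} \label{ass:z}
For each $r>0$ there is $\bar z$ such that, along \eqref{eq:z}, $\|z(0)\|\le r$ and $\|x\|\le r$ on $[0,t]$ imply $\|z(t)\|\le\bar z$.
\end{assumption}

\begin{assumption} \label{ass:L2}
There are $F_\rd\in\mathbb R^n$ and $G_\rd\in\mathbb R^{n\times n}$, with $G_\rd+G_\rd^\top\succ0$, that have the following property. For each $\bar z$ there is $\bar W$ such that, for every measurable $\mathsf z(\cdot)$ bounded by $\bar z$, the function $h\ge0$ given by
\begin{align*}
h(t)^2\coloneqq{}&\|G(\bar x_\rd(t),\mathsf z(t),t)-G_\rd\|^2\\
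&+\|F(\bar x_\rd(t),\mathsf z(t),t)-F_\rd-x_\rd^{(k)}(t)\|^2
\end{align*}
satisfies $\int_0^\infty h^2\le\bar W$.
\end{assumption}

The controller knows none of these constants. If $G$ does not depend on $t$, Assumption \ref{ass:pd} is just pointwise positive definiteness. Assumption \ref{ass:z} holds whenever \eqref{eq:z} is input-to-state practically stable with respect to $x$. Neither $G$ nor $G_\rd$ has to be symmetric.

\section{Barrier Integral Control} \label{sec:main}

We first recall the design of \cite{bric}. For $\lambda>0$, the filtered errors are
\begin{equation} \label{eq:s}
s_i\coloneqq\Big(\frac{\rd}{\rd t}+\lambda\Big)^{i-1}e_1=\sum_{\ell=0}^{i-1}\binom{i-1}{\ell}\lambda^\ell e_{i-\ell}
\end{equation}
for $i\in\{1,\dots,k\}$. The funnel is described by $C^1$ functions $\phi_1,\dots,\phi_n$ on $(0,\infty)$. Each $\phi_j$ has a positive lower bound, is bounded on $[1,\infty)$, and tends to $\infty$ as $t\to0^+$. Moreover, $\dot\phi_j/\phi_j^3$ is bounded and has a limit as $t\to0^+$. For $\kappa>0$, let
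\[
\Xi(a)\coloneqq\frac{a}{\sqrt{a^2+\kappa}},\qquad T(a)\coloneqq\frac{a}{1-a^2}.
\]
Note that $\Xi'>0$ on $\mathbb R$ and $T'\ge1$ on $(-1,1)$.

\noindent\textbf{Step I}: Normalize the last filtered error by $\eta_j\coloneqq\Xi(s_{k_j})$.

\noindent\textbf{Step II}: Let $\beta_j\coloneqq(1+\phi_j^{-2})^{1/2}$ for $t>0$ and $\beta_j(0)\coloneqq1$. Then $\beta_j\ge1$ is $C^1$ on $[0,\infty)$, and $\beta_j$ and $\dot\beta_j=-\dot\phi_j/(\phi_j^3\beta_j)$ are bounded. Put $\zeta_j\coloneqq\beta_j\eta_j$ and $\chi_j\coloneqq T(\zeta_j)$.

\noindent\textbf{Step III}: With $\beta\coloneqq\diag\{\beta_j\}$, $R_\Xi\coloneqq\diag\{\Xi'(s_{k_j})\}$, and $R_T\coloneqq\diag\{T'(\zeta_j)\}$, abbreviate
\[
w\coloneqq R_T\chi,\quad v\coloneqq\beta R_\Xi w,\quad K\coloneqq\mu_g+\hat d_1+\|\hat d_2\|^2 .
\]
The BRIC algorithm is
\begin{equation} \label{eq:bric}
u=-Kv-\hat d_2,\quad \dot{\hat d}_1=\mu_{d_1}\|w\|^2,\quad \dot{\hat d}_2=\mu_{d_2}v,
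\end{equation}
where $\mu_g,\mu_{d_1},\mu_{d_2},\hat d_1(0)>0$ and $\hat d_2(0)\in\mathbb R^n$ are arbitrary.

\textbf{\textit{Proof philosophy}}: For as long as the solution exists, the funnel keeps the plant state bounded. All perturbations can then be measured against $\hat d_1$, and their accumulated effect is at most a multiple of $\hat d_1$. The feedback dissipates energy at a rate of at least a multiple of $\hat d_1\dot{\hat d}_1$, which accumulates to a multiple of $\hat d_1^2$. Hence $\hat d_1$ cannot grow without bound.

The only auxiliary fact is the usual gain bound for the filter \eqref{eq:s} (cf. \cite[Sec. 7.1]{sl}), which is proved in the appendix.

\begin{lemma} \label{lem:filter}
There are polynomials $q_{i_j}$, determined by $e(0)$ and $\lambda$, such that on every interval $[0,t]$ of existence
\[
\|e_{i_j}-q_{i_j}\exp(-\lambda\,\cdot)\|_{L^p(0,t)}\le\frac{2^{i-1}}{\lambda^{k-i}}\|s_{k_j}\|_{L^p(0,t)}
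\]
for $p\in\{2,\infty\}$, $i\in\{1,\dots,k\}$, and $j\in\{1,\dots,n\}$.
\end{lemma}

\begin{theorem} \label{thm:main}
Let Assumptions \ref{ass:reg}--\ref{ass:L2} hold, let the $\phi_j$ be as above, and let $\lambda_0\in(0,\lambda)$. For any $x(0)$ and $z(0)$, the closed loop \eqref{eq:plant}, \eqref{eq:bric} has a unique solution on $[0,\infty)$. There are constants $\bar\zeta\in(0,1)$ and $\bar e_{i,1}>0$ such that, for all $t>0$, $i\in\{1,\dots,k\}$, and $j\in\{1,\dots,n\}$:
\begin{itemize}
\item[(i)] $|\zeta_j(t)|\le\bar\zeta$ and $|s_{k_j}(t)|<\sqrt\kappa\,\phi_j(t)$;
\item[(ii)] $|e_{i_j}(t)|<\bar e_{i,1}\exp(-\lambda_0t)+\dfrac{2^{i-1}\bar\zeta\sqrt\kappa}{\lambda^{k-i}\sqrt{1-\bar\zeta^2}}$;
\item[(iii)] $e(t)\to0$ as $t\to\infty$;
\item[(iv)] $x$, $z$, $\chi$, $w$, $v$, $\hat d_1$, $\hat d_2$, and $u$ are bounded.
\end{itemize}
In addition, $\hat d_2(t)\to G_\rd^{-1}F_\rd$ and $u(t)\to-G_\rd^{-1}F_\rd$.
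\end{theorem}

\begin{remark}[\textbf{Relation to the original statement}] \label{rem:statement}
The limits of $\hat d_2$ and $u$ are not part of \cite[Theorem 1]{bric}, and continuity of $F_z$ and $x_\rd^{(k)}$ in $t$ is tacit there. There are four further differences, and Sec. \ref{sec:ex} gives a counterexample to the printed version of each.
\begin{itemize}
\item[(a)] In \cite{bric}, (i) reads $|s_{k_j}|<\phi_j$. The bound derived there is $\sqrt\kappa/(\beta_j^2-1)^{1/2}$, which equals $\sqrt\kappa\,\phi_j$. The printed bound follows if $\kappa\le1$. For any $\kappa$, it is enforced by using $\phi_j/\sqrt\kappa$ in Step II.
\item[(b)] Positive definiteness of $G+G^\top$ is assumed there pointwise, but the proof uses a lower bound that is constant in time. This is our Assumption \ref{ass:pd}.
\item[(c)] The internal dynamics are assumed there to satisfy $\dot U_z\le-\gamma_z(\|z\|)+\pi_z(x,z,t)$ for a Lyapunov function $U_z$. This is described as input-to-state practical stability and is used only to infer our Assumption \ref{ass:z}. The inference is valid when $\pi_z$ is bounded for bounded $x$, but not when it may grow freely with $z$.
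\item[(d)] Boundedness of $\phi_j$ on $[1,\infty)$ is not listed there, but it is used in the form $\beta_j\ge\underline\beta>1$ away from $t=0$.
\end{itemize}
\end{remark}

\begin{remark}[\textbf{Non-symmetric input matrices}]
Let $y=\hat d_2-G_\rd^{-1}F_\rd$. The proof in \cite{bric} offsets the term $-v^\top G_\rd y$ by the derivative of $y^\top G_\rd^\top y/(2\mu_{d_2})$. That derivative is $\frac12v^\top(G_\rd+G_\rd^\top)y$, so the term $\frac12v^\top(G_\rd^\top-G_\rd)y$ remains unless $G_\rd$ is symmetric. The last summand of \eqref{eq:V} below removes this difficulty, because it makes $G$ enter only through its symmetric part.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $s\coloneqq s_k$, $d^*\coloneqq G_\rd^{-1}F_\rd$, and $y\coloneqq\hat d_2-d^*$. The letters $c$ and $C$ denote positive constants that are independent of $t$ and may change at each occurrence.

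\noindent\textbf{1) Bounds on the maximal interval.}\\
The closed-loop vector field is continuous, and locally Lipschitz in the state, on the relatively open set
\[
\Omega\coloneqq\{(t,x,z,\hat d_1,\hat d_2): t\ge0,\ \textstyle\max_j|\zeta_j|<1\}.
\]
Since $\beta_j(0)=1$, every initial condition lies in $\Omega$. There is thus a unique maximal solution in $\Omega$, defined on some $J=[0,t_{\max})$. For $t>0$, the inequality $\zeta_j^2<1$ reads $(1+\phi_j^{-2})s_{k_j}^2<s_{k_j}^2+\kappa$, that is,
\begin{equation} \label{eq:funnel}
|s_{k_j}|<\sqrt\kappa\,\phi_j .
\end{equation}
So $s$ is bounded on $J$, by continuity near $t=0$ and by \eqref{eq:funnel} elsewhere. Lemma \ref{lem:filter} and Assumption \ref{ass:z} then bound $e$, $x$, and $z$ on $J$, and Assumption \ref{ass:pd} provides one $g$ for all of $J$.

The definitions give $|\eta_j|\le|\zeta_j|\le|\chi_j|\le|w_j|$ and $K\ge\mu_g+\|\hat d_2\|^2$. As $s$ is bounded, $|s_{k_j}|\le C|\eta_j|$ and $c\le\beta_j\Xi'(s_{k_j})\le C$. Therefore
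\begin{equation} \label{eq:comp}
\begin{gathered}
\|s\|\le C\min\{1,\|w\|\},\qquad c\|w\|\le\|v\|\le C\|w\|,\\
1+\|\hat d_2\|+\|y\|\le C\sqrt K .
\end{gathered}
\end{equation}
Put $E\coloneqq G_\rd-G$. Differentiating \eqref{eq:s} and inserting $u=-Kv-y-d^*$ gives
\begin{gather}
\dot s=-G(Kv+y)+\Delta, \label{eq:sdot}\\
\Delta\coloneqq F-F_\rd-x_\rd^{(k)}+Ed^*+\sum_{\ell=1}^{k-1}\tbinom{k-1}{\ell}\lambda^\ell e_{k-\ell+1}. \notag
\end{gather}
Let $\delta\coloneqq\|\Delta\|+\|E\|$. By Assumption \ref{ass:reg}, $\delta\le C(\|e\|+h)$, where $h$ is taken with $\mathsf z=z$ on $J$ and $\mathsf z=0$ afterwards. Assumption \ref{ass:L2}, Lemma \ref{lem:filter} with $p=2$, and \eqref{eq:comp} yield
\begin{equation} \label{eq:budget}
\int_0^t(\delta^2+\|w\|^2)\le C+C\int_0^t\|w\|^2\le C\hat d_1(t),
\end{equation}
where the last step uses \eqref{eq:bric} and $\hat d_1(0)>0$.

\noindent\textbf{2) Extension of $t_{\max}$ to $\infty$.}\\
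Define
\begin{equation} \label{eq:V}
V\coloneqq\frac12\|\chi\|^2+\frac{y^\top G_\rd y}{\mu_{d_2}}+\frac{s^\top y}{K}
\end{equation}
and $D\coloneqq K\|v\|^2+\|y\|^2/K$. Since $\chi^\top\dot\chi=v^\top\dot s+w^\top\dot\beta\eta$ and $\dot y=\mu_{d_2}v$,
\begin{gather*}
\dot V=(v+y/K)^\top\dot s+v^\top(G_\rd+G_\rd^\top)y+R,\\
R\coloneqq w^\top\dot\beta\eta+\frac{\mu_{d_2}s^\top v}{K}-\frac{s^\top y}{K^2}\big(\mu_{d_1}\|w\|^2+2\mu_{d_2}\hat d_2^\top v\big).
\end{gather*}
By \eqref{eq:comp} and $\|\eta\|\le\|w\|$, we have $|R|\le C\|w\|^2$: use $\|s\|\le C$ in the term containing $\mu_{d_1}$, and $\|s\|\le C\|w\|$ in the two containing $\mu_{d_2}$. Substituting \eqref{eq:sdot},
\begin{align*}
\dot V={}&-Kv^\top Gv-y^\top Gy/K\\
&+v^\top(E+E^\top)y+(v+y/K)^\top\Delta+R .
\end{align*}
The first line is at most $-gD$. By \eqref{eq:comp}, each of $\|v\|\|y\|$, $\|v\|$, and $\|y\|/K$ is at most $C\sqrt D$. Hence
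\begin{equation} \label{eq:Vdot}
\begin{aligned}
\dot V&\le-gD+C\delta\sqrt D+C\|w\|^2\\
&\le-\tfrac g2D+C(\delta^2+\|w\|^2).
\end{aligned}
\end{equation}
Integrating and using \eqref{eq:budget}, we obtain the energy estimate
\begin{equation} \label{eq:key}
V(t)+\frac g2\int_0^tD\le C\hat d_1(t),\qquad t\in J .
\end{equation}
The cross term in \eqref{eq:V} is bounded by \eqref{eq:comp}, and $D\ge\hat d_1\|v\|^2\ge c\,\hat d_1\dot{\hat d}_1$. Thus
\[
V\ge\tfrac12\|\chi\|^2+c\|y\|^2-C,\qquad\int_0^tD\ge c\,\hat d_1(t)^2-C .
\]
Now \eqref{eq:key} gives $\hat d_1^2\le C+C\hat d_1$, so $\hat d_1$ is bounded on $J$. By \eqref{eq:key} again, so are $\chi$, $y$, and $\int_0^tD$.

Boundedness of $\chi$ means that $|\zeta_j|\le\bar\zeta$ for some $\bar\zeta\in(0,1)$. If $t_{\max}$ were finite, the graph of the solution would lie in a compact subset of $\Omega$, contradicting maximality. So $t_{\max}=\infty$, and (i) and (iv) follow from \eqref{eq:funnel} and \eqref{eq:bric}. Also, $|\eta_j|\le\bar\zeta$ gives $|s_{k_j}|\le\bar\zeta\sqrt\kappa/\sqrt{1-\bar\zeta^2}$, so Lemma \ref{lem:filter} with $p=\infty$ gives (ii).

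\noindent\textbf{3) Convergence.}\\
Since $c\le K\le C$ and $\int_0^\infty D<\infty$, both $v$ and $y$ lie in $L^2(0,\infty)$. So do $s$, $e$, and $\Delta$, by \eqref{eq:comp}, Lemma \ref{lem:filter}, and \eqref{eq:budget}. As $G$ is bounded along the solution, \eqref{eq:bric}, \eqref{eq:sdot}, and \eqref{eq:s} show that $\dot y$, $\dot s$, and $\dot e$ lie in $L^2$ too. Thus $\|e\|^2+\|y\|^2$ is integrable and has an integrable derivative, so it tends to zero. Finally, $e\to0$ implies $v\to0$, and hence $u\to-d^*$.
\end{proof}

\section{Input-constrained Barrier Integral Control} \label{sec:sat}

The estimate also tolerates the anti-windup switch in the input-constrained algorithm of \cite{bric}. Let $\sat_a$ denote componentwise saturation at level $a$. In that algorithm the plant receives $\sat_{u_{\rm sat}}(u)$, where
\[
u=\sat_{u_{{\rm sat},P}}(-Kv)-\hat d_2 .
\]
The integrator $\hat d_2$ is frozen while $\|\chi\|>\bar\chi$, for a chosen $\bar\chi>0$. The reference is shifted by the output of a linear filter that starts at rest and is driven by $\sat_{u_{{\rm sat},P}}(-Kv)+Kv$. Solutions are meant in the sense of Filippov \cite{fil}. The next result concerns levels so large that they are never reached. It makes no claim about operation in saturation.

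\begin{theorem} \label{thm:sat}
Under the hypotheses of Theorem \ref{thm:main}, fix $\bar\chi$ and the initial condition. There is $\bar u$ such that, if both $u_{\rm sat}$ and $u_{{\rm sat},P}$ exceed $\bar u$, every maximal solution of the input-constrained loop is global and satisfies (i)--(iv), with the reference unchanged.
\end{theorem}

\begin{proof}
First remove both saturations, so that the reference is not shifted. Almost everywhere, $\dot{\hat d}_2=\theta\mu_{d_2}v$ with $\theta\in[0,1]$, and $\theta=1$ when $\|\chi\|<\bar\chi$. In particular, $1-\theta\le\|w\|/\bar\chi$. The bound on $R$ is unaffected, and $\dot V$ gains the term
\[
-(1-\theta)v^\top(G_\rd+G_\rd^\top)y\le C\|w\|\sqrt D .
\]
The final bound in \eqref{eq:Vdot} therefore still holds, and the rest of the proof of (i)--(iv) is unchanged.

The vector field is bounded near the initial point, so all solutions satisfy $\|s(t)-s(0)\|\le1$ on a common initial interval. With \eqref{eq:funnel}, this makes the bound on $s$, and hence every later constant, common to all solutions. Let $\bar u$ be a common bound for $\|Kv\|+\|\hat d_2\|$.

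Now restore the saturations, with levels above $\bar u$. A solution obeys the unsaturated equations until $\|Kv\|+\|\hat d_2\|$ first reaches the smaller level. By the choice of $\bar u$, this never happens.
\end{proof}

\section{Counterexamples} \label{sec:ex}

The following examples correspond to items (a)--(d) of Remark \ref{rem:statement}. Take $n=1$, $k=2$, $\lambda=1$, $x_\rd=0$, $\hat d_2(0)=0$, and any positive gains. Unless stated otherwise, $\kappa=1$, $\phi(t)=1+1/t$, $G=1$, and $\dot z=-z$.

Let $\xi(t)$ be smooth with $|\dot\xi+\xi|<\sqrt\kappa\,\phi$. Feeding $x=(\xi,\dot\xi)$ into \eqref{eq:bric} produces a $C^1$ input $u=-\nu(t)$ that does not depend on the plant. If $F$ and $G$ are then chosen so that $\ddot\xi=F-G\nu$ along this curve, the curve is the closed-loop solution.

\emph{(a) The factor $\sqrt\kappa$.} Let $\kappa>1$ and $\xi\equiv a\in(1,\sqrt\kappa)$, and choose $t_1$ with $\phi(t_1)<a$. Let $F=F(t)$ be continuous, compactly supported, and equal to $\nu$ on $[0,t_1]$. Assumptions \ref{ass:reg}--\ref{ass:L2} hold with $F_\rd=0$ and $G_\rd=1$, but $s_2(t_1)=a>\phi(t_1)$.

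\emph{(b) Pointwise positivity of $G$.} Let $\xi\equiv1$. Then $v$ has a positive lower bound, so $\nu$ has one too and $\nu(t)\to\infty$. With $\rho\coloneqq\min\{1,|x_1|\}$, set
\[
F=\rho,\qquad G=1-\rho+\rho/\nu(t).
\]
Here $G>0$ everywhere, and Assumptions \ref{ass:reg}, \ref{ass:z}, and \ref{ass:L2} hold with $F_\rd=0$ and $G_\rd=1$. Yet $e_1\equiv1$ and $u$ is unbounded.

\emph{(c) Growth of $\pi_z$ with $z$.} Let $F=0$, $\dot z=z$, and $z(0)=1$. The inequality in Remark \ref{rem:statement}(c) holds with $U_z=z^2/2$, $\gamma_z(r)=r^2$, and $\pi_z=2\|(x,z)\|^2$, but $z$ is unbounded.

\emph{(d) An unbounded funnel.} The function $\phi(t)=(1+t)^2/t$ meets every funnel requirement except boundedness on $[1,\infty)$. Let $\xi(t)=t$ and $F=\nu(\max\{x_1,0\})$. Assumptions \ref{ass:reg}--\ref{ass:L2} hold with $F_\rd=\nu(0)$ and $G_\rd=1$, but $e_1(t)=t$.

\section{Conclusion} \label{sec:concl}

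With the repairs of Remark \ref{rem:statement}, the BRIC tracking theorem follows from the single estimate \eqref{eq:key}, whose left side grows quadratically in the adaptive gain and whose right side grows linearly. The cross term $s^\top y/K$ makes this estimate valid for non-symmetric input matrices and also yields convergence of the integrator. Whether a similar estimate can handle saturation levels that are actually reached is not settled here.

\section*{Appendix: Proof of Lemma \ref{lem:filter}}

Let $(Hf)(t)\coloneqq\int_0^t\exp(-\lambda(t-\tau))f(\tau)\,\rd\tau$. By Young's convolution inequality, $H$ has norm at most $1/\lambda$ on $L^p(0,t)$. Since $\dot s_i=-\lambda s_i+s_{i+1}$, the difference $s_i-H^{k-i}s_k$ is $\exp(-\lambda t)$ times a polynomial determined by $e(0)$ and $\lambda$. Inverting \eqref{eq:s} by the binomial theorem,
\begin{align*}
e_i&=\sum_{\ell=0}^{i-1}\binom{i-1}{\ell}(-\lambda)^\ell s_{i-\ell}\\
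&=(I-\lambda H)^{i-1}H^{k-i}s_k+q_i(t)\exp(-\lambda t)
\end{align*}
for a vector polynomial $q_i$. The operator applied to $s_k$ acts componentwise and has norm at most $2^{i-1}/\lambda^{k-i}$. \hfill$\square$

\end{document}
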